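# Evaluating Generative Models via Proper Scores: Online Learnability, Kernels and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model is often available only through its samples, and it is then usually assessed with a kernel score. We determine which model errors a sample-based score can detect at all. Fix a class of bounded tests. We prove that sample-based scores can separate the target from all models that fail a test by a given margin, with a signal-to-noise ratio bounded away from zero, if and only if the class is online learnable. When this holds, a single bounded and exactly proper score works for all margins. When it fails, as for the Kolmogorov distance, even unbounded and improper scores do not help. For a finite class $\mathcal F$ of tests on $b$-bit outputs, our score uses a fixed number of generations that is polynomial in $b$, $\log|\mathcal F|$ and the inverse margin. In contrast, every kernel score has an exponentially small signal-to-noise ratio on parity tests unless it uses exponentially many generations.

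## 1 Introduction

### 1.1 Motivation

Gruber (2025) derives measures of aleatoric uncertainty, epistemic uncertainty and calibration from the choice of one proper score. For generative models that thesis relies on kernel scores, since they can be computed from samples. It ends by asking for an abstract theory of evaluating generative models. In particular, it asks whether proper scores are still the right notion, and it suggests that kernels may supply the necessary flexibility.

Every quantity derived from a score inherits the blind spots of that score. Strict propriety is little protection, because the penalty for a wrong model may lie far below the sampling noise. We therefore ask the following question. Given a class of tests, such as a family of discriminators, is there a proper score, computed from generations alone, that visibly penalizes every model failing one of them?

### 1.2 Overview

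Scores that remain proper when computed from a finite ensemble are called fair in weather forecasting (Ferro, 2014). Frongillo et al. (2022) show that, on a finite space, the proper losses computable from a fixed number of draws are the polynomial ones. They also introduce random sample sizes. Their results do not address how sensitive such a loss can be.

Aiyer et al. (2026) study evaluation by arbitrary functions of the whole test set. For binary tests, they show that models can be ranked to arbitrary precision exactly when the VC dimension is finite. A proper score is more constrained, since it is averaged over single target samples. This constraint is what makes it usable when each input comes with one target, and we show that it changes the answer.

The **core contributions** are:

- We characterize the test classes that sample-based scores can detect. They are the online learnable ones (Section 1.4).
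- We construct exactly proper scores with polynomial ensemble sizes for finite classes and for classes of finite Littlestone dimension (Section 1.5).
- We show that kernel scores, and all scores of bounded order, are exponentially weaker (Section 1.5).

Section 2 contains the constructions and Section 3 the lower bounds. Earlier techniques are credited where they are used.

### 1.3 Preliminaries

Throughout, $\mathcal Y$ is a measurable space and $P,Q$ are distributions on it. We write $\nu f=\int f\,d\nu$, and $C$ denotes absolute constants that may change from line to line.

#### 1.3.1 Proper Scores from Samples

**Definition 1** (cf. Gneiting and Raftery, 2007; Frongillo et al., 2022). A **sample-based score** consists of a random integer $M\ge1$, the ensemble size, and measurable functions $s_m\colon\mathcal Y^m\times\mathcal Y\to\mathbb R$. To score a model $P$ on a target $y$, we draw $M$, then draw $X_1,\dots,X_M\sim P$ independently, and report $s(X;y)=s_M(X_1,\dots,X_M;y)$. Put
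$$S(P,y)=\mathbb E\,s(X;y),\qquad S(P,Q)=\int S(P,y)\,dQ(y),\qquad D(P,Q)=S(P,Q)-S(Q,Q).$$
The score is **proper** if $D\ge0$. Its negative entropy is $G(P)=-S(P,P)$.

Further randomness, such as a random choice among several bounded scores, can be averaged out given $M$. This preserves $S$ and any bound on $|s|$.

Write $J_G(P,Q)=\frac12G(P)+\frac12G(Q)-G(\frac{P+Q}2)$. Since $S$ is affine in its second argument, a proper score satisfies
$$D(P,Q)=2J_G(P,Q)+2D\big(P,\tfrac{P+Q}2\big)\ge2J_G(P,Q).\tag{1}$$

**Definition 2.** Let $X$ be an ensemble from $P$, let $X'$ be an ensemble from $Q$, and let $Y\sim Q$, all independent and with independent sizes. For $\Delta=s(X;Y)-s(X';Y)$, the **signal-to-noise ratio** is
$$\operatorname{snr}(P,Q)=\mathbb E\Delta\big/\sqrt{\mathbb E\Delta^2}.$$
We set it to zero unless $0<\mathbb E\Delta^2<\infty$.

This ratio is invariant under rescaling and governs the standard test for comparing forecasts (Diebold and Mariano, 1995). If it is positive, then by Chebyshev's inequality $1/(\delta\operatorname{snr}^2)$ target samples rank $Q$ ahead of $P$ with probability at least $1-\delta$.

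#### 1.3.2 Tests and Online Learnability

Let $\mathcal F$ be a countable class of measurable **tests** $f\colon\mathcal Y\to[0,1]$. Put $\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\nu f|$ and $d_{\mathcal F}(P,Q)=\|P-Q\|_{\mathcal F}$. The sequential Rademacher complexities of $\mathcal F$ and of its dual are
$$R_T=\sup_{(y_t)}\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{t\le T}\sigma_tf(y_t)\Big|,\qquad R_T^*=\sup_{(f_t)}\mathbb E\sup_{y\in\mathcal Y}\Big|\sum_{t\le T}\sigma_tf_t(y)\Big|.$$
Here the $\sigma_t$ are independent uniform signs, and $y_t\in\mathcal Y$ and $f_t\in\mathcal F$ may depend on $\sigma_1,\dots,\sigma_{t-1}$. The class is **online learnable** if $R_T=o(T)$. This is equivalent to sublinear minimax regret under the absolute loss (Rakhlin et al., 2015).

A **$\gamma$-ladder** of length $N$ consists of points $y_1,\dots,y_N$, tests $f_1,\dots,f_N$ and a level $u$, with $f_j(y_i)\ge u+\gamma$ for $i\le j$ and $f_j(y_i)\le u$ for $i>j$.

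**Lemma 1** (Rakhlin et al., 2015; Jung et al., 2020; Daskalakis and Golowich, 2022; Anderson and Benedikt, 2025). *The following are equivalent: $R_T=o(T)$; $R_T^*=o(T)$; for every $\gamma>0$, the $\gamma$-ladders have bounded length.*

For binary tests, online learnability means finite **Littlestone dimension**. This is the largest depth of a complete binary tree of points such that each branch is the sequence of values of some test. It equals the optimal mistake bound (Littlestone, 1988) and is at least the VC dimension. Exchanging points and tests gives the dual dimension $L^*$.

For binary tests with $L^*\ge1$ we have $R_T^*\le C\sqrt{L^*T}$ (Alon et al., 2021). For any tests with $|\mathcal Y|\le2^b$, the maximal inequality for sub-Gaussian variables gives $R^*_T\le C\sqrt{bT}$.

The empirical distribution $\hat P_n$ satisfies
$$\mathbb E\|\hat P_n-P\|_{\mathcal F}\le2R_n/n,\qquad\mathbb E\|\hat P_n-P\|_{\mathcal K}^3\le C(L/n)^{3/2},\tag{2}$$
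where $\mathcal K$ is any countable binary class of VC dimension at most $L$, with $L\ge1$. By Hoeffding's comparison theorem, both bounds also hold for sampling without replacement from a finite population with empirical distribution $P$ (van der Vaart and Wellner, 1996).

### 1.4 Detectable Errors via Online Learnability

**Theorem 1.** *The following are equivalent.*

*(a) $\mathcal F$ is online learnable.*

*(b) There is one proper sample-based score with $|s|\le1$ such that, for every $\varepsilon>0$,*
$$\inf\{D(P,Q):d_{\mathcal F}(P,Q)\ge\varepsilon\}>0.$$

*(c) For every $\varepsilon>0$ there is a sample-based score, not necessarily proper or bounded, with*
$$\inf\{\operatorname{snr}(P,Q):d_{\mathcal F}(P,Q)\ge\varepsilon\}>0.$$

*For binary tests, the score in (b) can be chosen with $\mathbb EM<\infty$.*

Half-lines in $\mathbb R$ have VC dimension one, so the Kolmogorov distance is easy to estimate from two samples. They also contain arbitrarily long ladders. Hence no sample-based score detects this distance with a uniform signal-to-noise ratio, however large its ensembles are. The same holds for half-spaces and for every class of discriminators containing them.

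### 1.5 Polynomial Ensemble Sizes beyond Kernel Scores

**Theorem 2.** *Let $0<\varepsilon\le1$, and let $T\ge1$ satisfy $R^*_T\le\varepsilon T/4$. In both cases below there is a proper sample-based score with $|s|\le1$ and*
$$D(P,Q)\ge\frac{d_{\mathcal F}(P,Q)-\varepsilon}{CT}\qquad\text{for all }P,Q.\tag{3}$$

*(i) If $\mathcal F$ is finite, the ensemble size is a fixed number $M\le CT^4\varepsilon^{-2}\log^2(2|\mathcal F|)$.*

*(ii) If $\mathcal F$ is binary with Littlestone dimension at most $L$, where $L\ge1$, then $\mathbb EM\le CL^5T^7\varepsilon^{-2}\log^2(2LT/\varepsilon)$.*

For $b$-bit outputs we may take $T=O(b/\varepsilon^2)$. By Hoeffding's inequality, $O(b^2\varepsilon^{-6}\log(1/\delta))$ target samples then rank the target ahead of any given model at distance at least $2\varepsilon$, with probability $1-\delta$. This number does not depend on $\mathcal F$. For example, one exactly proper score with polynomially many generations detects every error visible to a circuit of a given polynomial size. We make no claim about running time.

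Inequality (3) carries over to the uncertainty measures of Gruber (2025). If a conditional model has proper calibration error $\mathrm{CE}$ under this score, then its expected $d_{\mathcal F}$-distance to its calibrated version is at most $\varepsilon+CT\cdot\mathrm{CE}$.

For binary tests and $\varepsilon=1/4$, (3) gives $D\ge1/(CL^*)$ at distance $1/2$. This order is optimal, even for scores with full access to $P$. To see this, take a dual tree of depth $L^*$ and a uniform leaf $Y$. Let $P_t$ be uniform on the leaves that share the first $t$ edges with $Y$. Then $d_{\mathcal F}(P_t,P_{t+1})\ge1/2$, while $|S|\le1$ gives
$$\sum_{t<L^*}\mathbb E\,D(P_t,P_{t+1})=\mathbb E\,[S(P_0,Y)-S(P_{L^*},Y)]\le2.$$

We say that a score has **order** $k$ if $M\ge k$ and $s_m(x;y)$ is the average, over all $k$-subsets of the ensemble, of one function of $y$ and $k$ members that is symmetric in the members. Kernel scores have order two.

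**Theorem 3.** *Let $\mathcal Y=\mathbb F_q^b$ with $b\ge2$, let $\mathcal F$ be the indicators of linear hyperplanes, and let $Q$ be uniform. For every score of order $k$ there is a $P$ with $d_{\mathcal F}(P,Q)\ge1/2$ and*
$$\operatorname{snr}(P,Q)^2\le q^{k+1-b}\big/\mathbb E[M^{-k}].$$

For $q=2$ these are parity tests. Every kernel score with $M$ generations then has worst-case ratio at most $3M2^{-b/2}$. Theorem 2 attains $1/(Cb)$ with $O(b^6)$ generations.

Alternatively, fix $b=k+2$ and take the disjoint union of these classes over all primes $q$. Predicting the span of the positive examples shows that the union has Littlestone dimension at most $k+2$. It therefore satisfies Theorem 1(b), but no score of order $k$ satisfies (c) for $\varepsilon=1/2$.

## 2 Constructing Proper Scores via Decision Problems

### 2.1 From Tests to Decision Problems

A **decision problem** has countably many actions $j$, with measurable payoffs $h_j\colon\mathcal Y\to[-1,1]$ and offsets $c_j\in[-2,2]$. Its value is $V(P)=\sup_j(Ph_j+c_j)$. For $\eta\in(0,1]$, a sample-based score **$\eta$-implements** $V$ if it is proper, $|s|\le C$ and $|G-V|\le\eta$.

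The next lemma uses the link between martingales and uniform convexity (Pisier, 1975), in the form of the relaxations of Rakhlin et al. (2012).

**Lemma 2.** *Let $R_T^*\le\varepsilon T/4$. There are decision problems $V_0,\dots,V_{T-1}$, where $V_t$ has actions $(f_1,\dots,f_t)\in(\pm\mathcal F)^t$, payoffs $T^{-1}\sum_if_i$ and offsets in $[-1,1]$, with the following property. If each $V_t$ is $\frac{\varepsilon}{8T}$-implemented, then the uniform mixture of these scores satisfies $D\ge(d_{\mathcal F}-\varepsilon)/T$.*

*Proof.* Put $\Lambda(f_1,\dots,f_T)=\sup_y\sum_if_i(y)$. For shorter sequences $\mathbf f$, define recursively
$$\Lambda(\mathbf f)=\sup_{f\in\mathcal F}\tfrac12\big[\Lambda(\mathbf f,f)+\Lambda(\mathbf f,-f)\big].$$
Then $|\Lambda|\le T$ and $\Lambda(\emptyset)\le R^*_T$. Give the action $\mathbf f$ the offset $-\Lambda(\mathbf f)/T$. This defines $V_0,\dots,V_T$, with $V_0\ge-\varepsilon/4$ and $V_T\le0$.

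Extend an action $\mathbf f$ of $V_t$ by $f\in\pm\mathcal F$ under $P$ and by $-f$ under $Q$. Taking suprema over $\mathbf f$ and $f$ gives
$$\tfrac12V_{t+1}(P)+\tfrac12V_{t+1}(Q)\ge V_t\big(\tfrac{P+Q}2\big)+\frac{d_{\mathcal F}(P,Q)}{2T}.$$
Summing over $t<T$ yields $\sum_{t<T}J_{V_t}\ge d_{\mathcal F}/2-\varepsilon/4$. The negative entropy $G$ of the mixture is within $\varepsilon/(8T)$ of $T^{-1}\sum_{t<T}V_t$. Hence $J_G\ge(d_{\mathcal F}-\varepsilon)/(2T)$, and (1) applies. ∎

It remains to implement these problems. Choosing the best action for the ensemble is not enough, because the expected empirical maximum need not be convex in $P$.

### 2.2 Finitely Many Actions with a Fixed Ensemble

Dughmi et al. (2017) sample exponential weights exactly, using a random and unbounded number of draws. For a fixed ensemble we instead need a convex polynomial close to $V$. We obtain one by adding a correction term to a log-partition function.

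**Proposition 1.** *For every decision problem with $N$ actions and every $m\ge2$, there is a proper score with fixed ensemble size $m+2$, $|s|\le8$ and $|G-V|\le C\log(2N)/\sqrt m$.*

*Proof.* Set $\tau=2^{-9}m^{-1/2}$, $\theta=2^{-8}$ and $a=4m^{-1/2}$. For $x\in\mathcal Y^m$ let
$$Z(x)=\frac1N\sum_je^{\tau mc_j}\prod_{i\le m}\big(1+\tau h_j(x_i)\big).$$
Let $Z(x;z,z')$ be the same sum with the extra factor $1-\theta h_j(z)h_j(z')$ in term $j$. Define
$$g(x,z,z')=\frac{\log Z(x)}{\tau m}+a\log\frac{Z(x)}{Z(x;z,z')},\qquad G(P)=\int g\,dP^{\otimes(m+2)}.$$

**Approximation.** The first term of $g$ is within $\tau+\log N/(\tau m)$ of $V(\hat P_m)$, and the second is at most $2a\theta$ in absolute value. Moreover, $0\le\mathbb EV(\hat P_m)-V(P)\le\sqrt{2\log N/m}$. This proves the bound on $|G-V|$.

**The score.** For $\omega\in\mathcal Y^{m+2}$, let $\omega^{i\to y}$ have its $i$-th entry replaced by $y$, and put
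$$s(\omega;y)=-g(\omega)-\sum_{i=1}^{m+2}\big[g(\omega^{i\to y})-g(\omega)\big].$$
We have $|g|\le3.1$. Changing one $x_i$ changes $g$ by at most $4/m$, and changing $z$ or $z'$ changes it by at most $3a\theta$. Thus $|s|\le8$. Also $S(P,Q)=-G(P)-G'(P)(Q-P)$. The score is therefore proper, with negative entropy $G$, once we show that $G$ is convex.

**A kernel estimate.** Fix $P$ and a difference $v$ of two distributions. For a kernel $K$, write $K[v]=\iint K\,dv\,dv$. Terms that depend on only one argument contribute zero.

Condition on $x_3,\dots,x_m$, and let $\rho_j\propto e^{\tau mc_j}\prod_{i\ge3}(1+\tau h_j(x_i))$. We view $h(x)=(h_j(x))_j$ as a function of $j$ and define
$$\alpha^2=\operatorname{Var}_{j\sim\rho}(vh_j),\qquad\mu_n(\rho)=\Big\|\int h(x)^{\otimes n}dv(x)\Big\|_{L^2(\rho^{\otimes n})},\qquad\beta^2=\sum_{n\ge1}\frac{(\theta/2)^n}{n}\mu_n(\rho)^2.$$
Every distribution $\rho'$ below arises by reweighting $\rho$ with at most two factors in $[1-\theta,1+\theta]$. Hence $\rho/2\le\rho'\le2\rho$, and
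$$2^{-n/2}\mu_n(\rho)\le\mu_n(\rho')\le2^{n/2}\mu_n(\rho)\le64^n\beta.\tag{4}$$

Let $\mathbb E'$ denote expectation over $j\sim\rho'$. For a function $w$ of $j$ with $|w|\le r\le\theta$, set
$$u_w(x)=\frac{wh(x)-\mathbb E'wh(x)}{1+\mathbb E'wh(x)}\in L^2(\rho'),\qquad\nu_n(w)=\Big\|\int u_w(x)^{\otimes n}dv(x)\Big\|.$$
Consider the kernel $K_{w,w'}(x,x')=\log\mathbb E'[(1+wh(x))(1+w'h(x'))]$. Up to one-argument terms, it equals $\log(1+\langle u_w(x),u_{w'}(x')\rangle)$. Expanding the logarithm gives
$$K_{w,w}[v]\ge\nu_1(w)^2-\sum_{n\ge2}\nu_n(w)^2,\qquad|K_{w,w'}[v]|\le\sum_n\nu_n(w)\sum_n\nu_n(w').\tag{5}$$

Now expand the denominator of $u_w^{\otimes n}$ in a binomial series. Its $l$-th term is $\pm\binom{n+l-1}{l}$ times the image of $h(x)^{\otimes(n+l)}$ under a linear map of norm at most $r^{n+l}$. By (4), the terms with $n+l=q$ contribute at most $2^{q-1}(64r)^q\beta$ to $\sum_n\nu_n(w)$. For the constant $w=\tau$, the term $q=1$ has norm $\tau\operatorname{Var}_{\rho'}(vh_j)^{1/2}$. With $B=2^{14}$ we obtain
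$$\sum_{n\ge1}\nu_n(w)\le\beta,\qquad\sum_{n\ge2}\nu_n(\tau)\le B\tau^2\beta,\qquad\sum_{n\ge1}\nu_n(\tau)\le\sqrt2\,\tau\alpha+B\tau^2\beta.\tag{6}$$
If $\rho'=\rho$, we also obtain $\nu_1(\tau)\ge\tau\alpha-B\tau^2\beta$.

**Convexity.** The second derivative of $G$ in direction $v$ is a sum over ordered pairs of distinct arguments of $g$. These two are integrated against $v$ and the others against $P$. By symmetry, we may assume that the $x$-arguments integrated against $v$ are among $x_1,x_2$. For any values of the remaining arguments, (4)–(6) give the following lower bounds.

1. The first term of $g$ has $m(m-1)$ pairs, each with kernel $K_{\tau,\tau}/(\tau m)$ and $\rho'=\rho$. They contribute at least $m\tau\alpha^2/4-2B^2m\tau^3\beta^2$.

2. In the second term, a pair of $x$-arguments gives a difference of two kernels $K_{\tau,\tau}$. These pairs contribute at least $-am^2(8\tau^2\alpha^2+4B^2\tau^4\beta^2)$.

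3. The $4m$ mixed pairs give kernels $-K_{\tau,w'}$, where $w'=-\theta h(z')$ or $w'=-\theta h(z)$. They contribute at least
$$-4am(\sqrt2\tau\alpha+B\tau^2\beta)\beta\ge-a\big(16m^2\tau^2\alpha^2+\tfrac12\beta^2+4Bm\tau^2\beta^2\big).$$

4. The two pairs formed by $z,z'$ give the kernel $-\log(1-\theta\,\mathbb E'h(z)h(z'))$. They contribute $2a\sum_n\theta^n\mu_n(\rho')^2/n\ge2a\beta^2$.

Our constants satisfy $Bm\tau^2=\frac1{16}$, $2B^2m\tau^3=a$ and $am\tau=\frac1{128}$. The total is therefore at least
$$m\tau\alpha^2\Big(\frac14-\frac{24}{128}\Big)+a\beta^2\Big(2-1-\frac1{64}-\frac12-\frac14\Big)\ge0.$$
Averaging over $x_3,\dots,x_m$ proves that $G$ is convex. ∎

### 2.3 Online Learnable Tests

For infinite classes we use randomized telescoping sums, as in Nacu and Peres (2005) and Rhee and Glynn (2015). Let $S$ be an ordinary proper score, let $n_0<n_1<\cdots$, and let $(p_k)$ be a probability vector. Suppose that functions $d_k$ of $n_k$ generations and of $y$ satisfy
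$$|d_k|\le Cp_k,\qquad\sum_k\mathbb E\,d_k=S(P,y).\tag{7}$$
Taking $M=n_k$ with probability $p_k$ and reporting $d_k/p_k$ then gives a bounded sample-based score with expectation exactly $S$.

For a given ensemble, let $A_l$ be the average of $S(\hat P_I,y)$ over all sets $I$ of $l$ indices, where $\hat P_I$ is the empirical distribution of the members in $I$.

**Proposition 2.** *If $\mathcal F$ is online learnable, every $V=V_t$ of Lemma 2 can be $\eta$-implemented for every $\eta\in(0,1]$.*

*Proof.* The function $V$ extends to a convex function on finite signed measures that is 1-Lipschitz for $\|\cdot\|_{\mathcal F}$.

**Smoothing.** For any such function $U$ and $a>0$, put
$$\Phi_aU(\nu)=\sup_y\tfrac12\big[U(\nu+a\delta_y)+U(\nu-a\delta_y)\big].$$
The operator $\Phi_a$ preserves convexity and the Lipschitz bound. Convexity and the definition of $R_n$ give $U\le\Phi_aU\le\dots\le\Phi_a^nU\le U+aR_n$. Hence $\bar U=n^{-1}\sum_{t<n}\Phi_a^tU$ satisfies
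$$0\le\bar U-U\le aR_n,\qquad\Phi_a\bar U\le\bar U+aR_n/n.$$

Let $U_0=V$, and obtain $U_k$ from $U_{k-1}$ by this operation with parameters $n=l_k$ and $a=a_k$. First choose $l_k$ with $R_{l_k}\le l_k/k$. Then choose $a_k>0$ with
$$a_kR_{l_k}\le2^{-k}\min\{\eta,\;a_i/i:i<k\}.$$
The limit $G$ is convex and 1-Lipschitz, with $0\le G-V\le\eta$ and $0\le G-U_k\le a_k/k$. In particular, $\Phi_{a_k}G\le G+2a_k/k$.

**The score.** Let $\ell_P$ be a subgradient of $G$ at $P$, which exists by the Hahn–Banach theorem. Put $\varphi_P(y)=\ell_P(\delta_y)\in[-1,1]$. This number lies between the left and right difference quotients of $G$ with step $a_k\delta_y$, and these quotients differ by at most $4/k$. Thus $\varphi_P(y)$ is a uniform limit of Lipschitz functions of $(P,\delta_y)$. It is therefore uniformly continuous for $\|\cdot\|_{\mathcal F}$.

Continuity also settles measurability. By Lemma 1, iterated limits of $f_j(y_i)$ agree whenever both exist. By the double-limit criterion (Grothendieck, 1952), $\{\delta_y\}$ is then relatively weakly compact in $\ell^\infty(\mathcal F)$. Since $\mathcal F$ is countable, this set is norm separable and $y\mapsto\delta_y$ is Borel.

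Applying $\ell_P$ to empirical measures and using (2) gives $\ell_P(Q)=Q\varphi_P$. Hence
$$S(P,y)=-G(P)-\varphi_P(y)+P\varphi_P$$
is proper with negative entropy $G$. It is bounded by 5 and is uniformly continuous in $P$, uniformly in $y$.

**Sampling.** By (2), we can choose increasing $n_k$ with $\mathbb E|S(\hat P_{n_k},y)-S(P,y)|\le2^{-k-1}$ for all $P$ and $y$, with or without replacement. On an ensemble of size $n_k$, set $d_k=A_{n_k}-A_{n_{k-1}}$, with $d_0=A_{n_0}$. Regarding the ensemble as the population gives $|d_k|\le2^{-k}$ for $k\ge1$. The expectations telescope, so (7) holds with $p_k=2^{-k-1}$. ∎

### 2.4 Littlestone Classes

To bound the expected ensemble size, we modify the problem so that few actions are nearly optimal at any distribution. We use the good sets of Malliaris and Shelah (2014). Closure under their majority votes is studied by Malliaris et al. (2025). Short lists of candidate hypotheses also drive private learning (Ghazi et al., 2021); see Moran and Yan (2026) for nearly linear bounds there.

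Let the payoffs form a class $\mathcal H$ of $\{0,1\}$-valued functions with Littlestone dimension at most $L$, where $L\ge1$.

**Lemma 3.** *Let $0<\gamma\le1/(2L+2)$. There are countably many affine functions $e_j(P)=Ph_j+c_j$, with $h_j$ in a binary class $\mathcal K$ of Littlestone dimension at most $L$, such that $W=\sup_je_j$ satisfies $V\le W\le V+4\gamma L$. For every $P$, at most $B=(L+1)\gamma^{-L}$ indices satisfy $e_j(P)\ge W(P)-\gamma$.*

*Proof.* Call a finite set $A$ of at least two binary functions *good* if, at every point, at most a fraction $\gamma$ of them differ from their majority vote. Then $|A|\ge1/\gamma$.

Any finite set $A$ of dimension at most $l$ with $|A|>\gamma^{-l}$ contains a good subset. This is vacuous for $l=0$. If $A$ is not itself good, some point splits it into two parts larger than $\gamma|A|$. One part has dimension at most $l-1$, so induction applies.

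Let $\mathcal K_0=\mathcal H$, and let $\mathcal K_{r+1}$ consist of the majority votes of good subsets of $\mathcal K_r$. We claim that if $g\in\mathcal K_r$, $E\subset\mathcal Y$ and $|E|+r\le2L+1$, then $\{h\in\mathcal H:h=g\text{ on }E\}$ is nonempty and has dimension at least $r$.

The claim is clear for $r=0$. For the induction step, let $g$ be the majority vote of a good set $A\subset\mathcal K_r$, and let $|E|+r+1\le2L+1$. At least $(1-\gamma|E|)|A|\ge1/\gamma-|E|\ge2$ members of $A$ agree with $g$ on $E$. Two of them differ at some point $z$. Applying the claim to both on $E\cup\{z\}$ gives two trees of depth $r$, which we join at $z$.

The claim shows that $\mathcal K_{L+1}$ is empty. It also shows that every member of $\mathcal K=\bigcup_r\mathcal K_r$ agrees on any $L+1$ points with a member of $\mathcal H$. Hence $\mathcal K$ has dimension at most $L$.

Our indices are the pairs $(r,g)$ with $g\in\mathcal K_r$. Level zero keeps the original offsets, taking the supremum if a payoff occurs repeatedly. The offset of $(r+1,g)$ is $3\gamma$ plus the supremum of the mean level-$r$ offset over good sets with majority vote $g$.

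A majority vote is pointwise within $\gamma$ of the mean of its good set. Each level therefore raises the value by at most $4\gamma$. Finally, suppose that more than $\gamma^{-L}$ indices of one level satisfy $e_j(P)\ge W(P)-\gamma$. Their payoffs contain a good set. Its majority vote has value at least $W(P)-\gamma-\gamma+3\gamma>W(P)$ on the next level, which is impossible. ∎

**Proposition 3.** *Such a decision problem can be $\eta$-implemented with $\mathbb EM\le CL^5\eta^{-2}\log^2(2L/\eta)$.*

*Proof.* Apply Lemma 3 with $\gamma=\eta/(5L)$, and put $p=5+\lceil\log B\rceil$ and $\lambda=p/\gamma$. Define $G(P)$ by
$$\sum_ju_j^p=1,\qquad u_j=\Big(1+\frac{2(e_j(P)-G(P))}{\gamma}\Big)_+.$$
The supremum $W$ is attained, so this equation has a unique solution, which lies in $[W,W+\gamma/2]$. Thus $|G-V|\le\eta$. The epigraph of $G$ is a sublevel set of a convex function, so $G$ is convex.

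Within $\|\cdot\|_{\mathcal K}$-distance $\gamma/4$ of $P$, only the at most $B$ indices of Lemma 3 contribute. By the implicit function theorem, $G$ is locally a $C^4$ function of these $e_j$, with partial derivatives $\pi_j=u_j^{p-1}/\sum_iu_i^{p-1}$. Consequently,
$$S(P,y)=-G(P)-\sum_j\pi_j(P)\big(h_j(y)-Ph_j\big)$$
is proper with negative entropy $G$, and $|S|\le5$.

**Smoothness.** Hölder's inequality gives $1\le\sum_ju_j^{p-i}\le B^{i/p}\le C$ for $i\le4$. Differentiate along a line on which every $e_j$ has speed at most one. Since $G'=\sum_j\pi_je_j'$, wherever $u_j>0$ we have
$$p|u_j'|\le4\lambda,\qquad p|u_j^{(i+1)}|\le2\lambda\sum_l|\pi_l^{(i)}|\quad(i\ge1).$$
For $i\le3$, the $i$-th derivative of $u_j^{p-1}$ is a sum of boundedly many terms. Each is at most $u_j^{p-1-l}\prod_{t\le l}p|u_j^{(i_t)}|$ in absolute value, where $i_1+\dots+i_l=i$. Induction on $i$ now gives $\sum_j|\pi_j^{(i)}|\le C\lambda^i$. Along the segment from $P$ to $Q$, the $i$-th derivative of $S(\cdot,y)$ is thus at most $C\lambda^i\|Q-P\|_{\mathcal K}^i$ in absolute value, for $1\le i\le3$.

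**Sampling.** Let $n_0=2\lceil L\lambda^2\rceil$ and $n_k=2^kn_0$. On an ensemble of size $n=n_k$, define
$$d_0=2A_n-A_{n/2},\qquad d_k=2A_n-3A_{n/2}+A_{n/4}\quad(k\ge1).$$
The expectations telescope to $S(P,y)$.

For $k\ge1$, expand $S(\hat P_I,y)$ to second order around the empirical distribution of the whole ensemble. The constant terms cancel, and the linear terms average to zero. The mean of a subsample of size $n/q$ has covariance $(q-1)/(n-1)$ times the population covariance. The quadratic terms therefore cancel too, since $-3\cdot1+3=0$. By (2), the remainder satisfies
$$|d_k|\le C\lambda^3(L/n_k)^{3/2}\le C2^{-3k/2}.$$
So (7) holds with $p_k\propto2^{-3k/2}$, and $\mathbb EM\le Cn_0$. Since $p\le CL\log(2L/\eta)$, this is the stated bound. ∎

### 2.5 Proofs of the Positive Results

*Proof of Theorem 2.* We implement each $V_t$ with $\eta=\varepsilon/(8T)$, apply Lemma 2, and divide the score by its bound $C$.

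For (i), use Proposition 1 with $N\le(2|\mathcal F|)^T$ and a common value of $m$.

For (ii), replace each $-f$ by $1-f$ and adjust the offsets, which remain in $[-2,2]$. Represent an action by the binary function on $\mathcal Y\times\{1,\dots,T\}$ that equals $f_i(y)$ at $(y,i)$ for $i\le t$ and zero otherwise. Attach an independent uniform index $i$ to every generation and to the target. This turns $V_t$ into a decision problem with binary payoffs.

The class $\mathcal F\cup(1-\mathcal F)$ has mistake bound at most $2L+1$, by switching learners after $L+1$ mistakes. Learning each index separately shows that the new payoffs have Littlestone dimension at most $T(2L+1)$. Proposition 3 gives the claim. ∎

*Proof of (a) ⇒ (b) ⇒ (c) in Theorem 1.* For each $\varepsilon=2^{-k}$, Lemma 1 provides a $T$ as in Lemma 2. Proposition 2 then gives a proper score with $|s|\le1$ that satisfies (3). Any mixture of these scores with positive weights satisfies (b).

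For binary tests, use the scores of Theorem 2(ii), with ensemble sizes $M_k$ and weights proportional to $2^{-k}/\mathbb EM_k$. Then $\mathbb EM<\infty$. Finally, $|s|\le1$ implies $\operatorname{snr}\ge D/2$, so (b) implies (c). ∎

## 3 Limits of Sample-Based Scores

### 3.1 Necessity of Online Learnability

For bounded scores, a telescoping argument like the one in Section 1.5 suffices. An unbounded score could escape it by using different scales on different parts of a ladder. We exclude this with Ramsey theory, in the spirit of the lower bound for private learning of Alon et al. (2019).

**Lemma 4** (Erdős and Rado, 1950). *For all $a,n$ there is an $N$ with the following property. For every map $\chi$ on the $a$-subsets of $\{1,\dots,N\}$, there are an $n$-subset $J$ and a set $\Pi\subset\{1,\dots,a\}$ such that two $a$-subsets of $J$ have the same value of $\chi$ exactly when their $i$-th smallest elements agree for all $i\in\Pi$.*

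*Proof of (c) ⇒ (a) in Theorem 1.* Suppose that (a) fails. By Lemma 1, there are arbitrarily long $\gamma$-ladders for some $\gamma>0$. Suppose also that a score has $\operatorname{snr}\ge\zeta>0$ whenever $d_{\mathcal F}\ge\gamma/2$. Identify the points of a very long ladder with $1,\dots,N$.

For a subset $I$ of even size, let $U^-$ and $U^+$ be uniform on its lower and upper halves. Call $(P,Q)$ *admissible on $I$* if both are mixtures of $U^-$ and $U^+$, with $P-Q=\pm\frac12(U^--U^+)$. The ladder test that separates the halves shows that $d_{\mathcal F}(P,Q)\ge\gamma/2$.

**Truncation.** Choose $m$ with $\Pr(M>m)\le\zeta^2/16$, and put $a=2m+1$ and $n_0=8a^2/\zeta^2$. For $x\in\mathcal Y^m$, let $\bar s(x;y)=\mathbb E[s_M(x_1,\dots,x_M;y)\mid M\le m]$. Define
$$\bar\Delta(x,x',y)=\big(\bar s(x;y)-\bar s(x';y)\big)\,\mathbf 1\{\text{all }a\text{ points are distinct}\}.$$

Take an admissible pair with $|I|\ge n_0$, and draw at least $m$ generations from each model. Let $\mathcal E$ be the event that both ensemble sizes are at most $m$ and that $Y$ and the first $m$ generations of both models are all distinct. Then $\Pr(\mathcal E^c)\le\zeta^2/8+a^2/|I|\le\zeta^2/4$. By Cauchy–Schwarz, $\mathbb E[\Delta\mathbf 1_{\mathcal E}]\ge\frac\zeta2\|\Delta\|_2>0$.

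Given the $a$ points, $\Delta\mathbf 1_{\mathcal E}$ has conditional mean $\Pr(M\le m)^2\bar\Delta$. Jensen's inequality therefore yields
$$\mathbb E\bar\Delta\ge\tfrac\zeta2\|\bar\Delta\|_2>0.\tag{8}$$

**Reduction to one scale.** For an $a$-set $E$, let $g(E)$ be the maximum of $|\bar\Delta|$ over all orderings of $E$. Choose an even $n_1\ge n_0$ and then $K\ge2$ with
$$\sqrt{2a/n_1}+(2n_1)^{a/2}/K<\zeta/2.$$
Put $\chi(E)=\lfloor\log_Kg(E)\rfloor$ when $g(E)>0$. By Ramsey's theorem, on some large subset either $g$ vanishes, or $g$ is positive and $\chi$ has constant parity. The first case contradicts (8). Inside this subset, take $J$ and $\Pi$ from Lemma 4. The set $J$ can be as large as we wish.

Suppose that $\Pi\neq\emptyset$. Take $I\subset J$ of size $n_1$ and the admissible pair with weights $(\frac34,\frac14)$ and $(\frac14,\frac34)$. Let $E_0$ maximize $g$ over $a$-subsets of $I$, and let $z$ be an element of $E_0$ whose position lies in $\Pi$.

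Every $a$-set $E\subset I$ avoiding $z$ has $\chi(E)\le\chi(E_0)-2$, and hence $g(E)\le g(E_0)/K$. All point masses lie in $[1/(2n_1),2/n_1]$. Thus $\|\bar\Delta\|_2\ge g(E_0)(2n_1)^{-a/2}$, and $z$ is drawn with probability at most $2a/n_1$. Splitting on this event gives
$$\mathbb E\bar\Delta\le\|\bar\Delta\|_2\sqrt{2a/n_1}+g(E_0)/K<\tfrac\zeta2\|\bar\Delta\|_2,$$
which contradicts (8). So $\Pi=\emptyset$, and there is a $\kappa>0$ with $\kappa\le g\le K\kappa$ on all $a$-subsets of $J$.

**Telescoping.** Put $\zeta_1=\frac\zeta2(2^{m+1}a!)^{-1/2}$ and fix an integer $k>2K/\zeta_1$. Take $|J|=2^kn_2$ with $n_2$ large. Let $I_0=J$, and let $I_{t+1}$ be the lower or upper half of $I_t$, chosen uniformly. Let $U_t$ be uniform on $I_t$.

Each pair $(U_t,U_{t+1})$ is admissible. Under this pair, with probability at least $2^{-m-1}$, all $a$ points are distinct and lie in $I_{t+1}$. On that event, all orderings of the drawn set are equally likely. Hence $\|\bar\Delta\|_2^2\ge\kappa^2/(2^{m+1}a!)$, and (8) gives $\mathbb E\bar\Delta\ge\zeta_1\kappa$.

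Given the sets, draw $X^t\sim U_t^{\otimes m}$ for $0\le t\le k$ and $Y\sim U_k$ independently. Conditionally on $I_0,\dots,I_{t+1}$, the point $Y$ is uniform on $I_{t+1}$ and independent of $X^t$ and $X^{t+1}$. Therefore
$$\mathbb E\sum_{t<k}\bar\Delta(X^t,X^{t+1},Y)\ge k\zeta_1\kappa.$$
If all drawn points are distinct, the sum equals $\bar\Delta(X^0,X^k,Y)\le K\kappa$. Otherwise it is at most $kK\kappa$, and for large $n_2$ this case has probability at most $1/k$. Thus $k\zeta_1\le2K$, contrary to the choice of $k$. ∎

### 3.2 Kernel Scores and Scores of Bounded Order

*Proof of Theorem 3.* Average the function defining the score over $Y\sim Q$. This gives a symmetric function $\psi$ on $\mathcal Y^k$ with $S(P,Q)=P^{\otimes k}\psi$. Below, its variance is taken under $Q^{\otimes k}$.

For a hyperplane $A$, let $P_A$ be uniform on $A$, so that $d_{\mathcal F}(P_A,Q)\ge1-1/q$. The density of $P_A^{\otimes k}$ with respect to $Q^{\otimes k}$ is $r_A=q^k\mathbf 1_{A^k}$. Distinct hyperplanes are independent events under $Q$. The functions $r_A-1$ are therefore orthogonal, with squared norm less than $q^k$. Since $D(P_A,Q)=\langle\psi,r_A-1\rangle$, Bessel's inequality gives
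$$\sum_AD(P_A,Q)^2\le q^k\operatorname{Var}\psi.$$
There are at least $q^{b-1}$ hyperplanes, so one of them has $D(P_A,Q)^2\le q^{k+1-b}\operatorname{Var}\psi$.

Given the ensemble $X'$ of size $m$, the conditional mean of $\Delta$ is a constant minus the U-statistic with kernel $\psi$. The summands of this statistic have nonnegative covariances, so its variance is at least $\operatorname{Var}\psi/\binom mk$. Hence $\mathbb E\Delta^2\ge\mathbb E[M^{-k}]\operatorname{Var}\psi$, which proves the claim. ∎

## 4 Conclusion and Outlook

### 4.1 Summary

Sample-based scores detect a class of tests with a uniform signal-to-noise ratio exactly when that class is online learnable. Requiring boundedness and exact propriety excludes no further class. In this sense, proper scores remain an adequate notion for generative models. Requiring a kernel score does exclude classes, and on finite spaces it can turn a polynomial cost into an exponential one.

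### 4.2 Open Challenges

For infinite classes, our exactly proper scores use random ensemble sizes. We do not know whether a fixed size suffices for every Littlestone class, or a finite mean for every online learnable real-valued class. The exponents in Theorem 2 have not been optimized. Our impossibility results concern the signal-to-noise ratio. They do not exclude a heavy-tailed score that ranks models correctly with high probability.

### 4.3 Future Directions

The score of Proposition 1 is explicit, but in Theorem 2 its partition function runs over sequences of tests. Identifying discriminator classes for which this sum can be computed efficiently would make these scores, and the uncertainty measures derived from them, usable in practice.
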